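\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{High Energy Level Statistics of the Stochastic\\ Airy Operator with Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the local statistics of the high eigenvalues of the Dirichlet operator $-d^2/dt^2+t^\alpha+cX'(t)$ on the half-line, where $\alpha,c>0$ and $X$ is a fractional Brownian motion of any Hurst parameter $h\in(0,1)$. The statistics are Poisson if $\alpha(1+2h)<2$, and the eigenvalues are asymptotically equally spaced if $\alpha(1+2h)>2$. On the critical curve we identify the limiting point process, after a uniform random shift when $h<1/2$. This curve contains the stochastic Airy operator, whose limit is Sine$_\beta$. On its part $h>1/2$, the limit has number variance of order $x^{1-1/(2h)}$ and only logarithmic level repulsion, and both constants are computed.
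\end{abstract}

\section{Introduction.}

Ram\'irez, Rider and Vir\'ag \cite{RRV} proved that the soft edge of the Gaussian $\beta$-ensemble is described by the eigenvalues of the stochastic Airy operator $-d^2/dt^2+t+(2/\sqrt\beta)B'(t)$, $B$ being a Brownian motion. High up in this spectrum one recovers the bulk of the ensemble. Namely, the rescaled eigenvalues converge to the Sine$_\beta$ process, as Valk\'o and Vir\'ag \cite[Corollary 3]{VV} showed by comparison with the matrix model. Painchaud and Paquette \cite{PP} have established this transition at the level of operators.

In \cite{M}, Minami realized the stochastic Airy operator as one member of a larger family. His Theorem 2 implies that, for $\alpha>0$, $c>0$ and a fractional Brownian motion $X$ of Hurst parameter $h\in(0,1)$ with $\bE X(1)^2=1$, the operator
\begin{equation}\label{H}
H=-\frac{d^2}{dt^2}+t^\alpha+cX'(t),\qquad t\ge0,
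\end{equation}
with the Dirichlet condition at $0$, is almost surely self-adjoint and has discrete spectrum $\lambda_1<\lambda_2<\cdots$. We ask what takes the place of Sine$_\beta$ for the other members of this family. For the linear potential, it turns out that $h=1/2$ is the only Hurst parameter which gives random matrix statistics.

\begin{thm}
Let $\alpha=1$, $c>0$ and $E\to\infty$. If $h<1/2$, the points $\pi^{-1}\sqrt E(\lambda_j-E)$ converge in law to the Poisson process of intensity one. If $h>1/2$, their spacings in any bounded window converge to $1$ in probability.
\end{thm}

This is a special case of the next theorem, for which we need some notation. Put
$$I=\int_0^1\frac{dy}{\sqrt{1-y^\alpha}},\qquad \rho=\frac I{2\pi}E^{1/\alpha-1/2},\qquad \xi_E=\sum_j\delta_{\rho(\lambda_j-E)},\qquad \Delta=\frac1\alpha-\frac12-h,$$
and $C_h=(\Gamma(2h+1)\sin\pi h)^{1/2}$. Define $\sigma>0$ on $(0,1]$ by
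$$\sigma(s)^2=4^{-h}c^2C_h^2I\,(1-v^\alpha)^{-h},\qquad s=\frac1I\int_v^1\frac{dy}{\sqrt{1-y^\alpha}}\qquad(0\le v<1).$$
Then
\begin{equation}\label{A}
\sigma(s)^2\sim As^{-2h}\quad(s\downarrow0),\qquad A=c^2C_h^2I^{1-2h}\alpha^{-2h}.
\end{equation}
Let $Z=B_1+iB_2$ with independent standard Brownian motions $B_1,B_2$, and consider for $x\in\mathbf R$ the equation
\begin{equation}\label{Psi}
d\Psi_x=2\pi x\,ds+\sigma(s)\re\big[(e^{i\Psi_x}-1)dZ\big],\qquad 0<s\le1 .
\end{equation}
Denote by $\Psi_x^{s_0}$ the solution which starts from $0$ at time $s_0>0$. By the comparison theorem it has the sign of $x$ and is monotone in $x$ and in $s_0$. Its mean is $2\pi x(s-s_0)$. Hence it converges in $L^1$, as $s_0\downarrow0$, to a solution $\Psi_x$. We take the right-continuous version of $x\mapsto\Psi_x(1)$ and an independent variable $\Theta$, uniform on $[0,2\pi]$, and define a point process $\xi$ by
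$$\xi((x,x'])=\#\big(2\pi\mathbf Z\cap(\Psi_x(1)+\Theta,\Psi_{x'}(1)+\Theta]\big).$$
It has intensity one. It is stationary, because $\Psi_{x+y}-\Psi_y$ solves (\ref{Psi}) with $dZ$ replaced by $e^{i\Psi_y}dZ$.

\begin{thm}
Let $\alpha>0$, $c>0$, $h\in(0,1)$, and let $E\to\infty$.
\begin{description}
\item[(i)] If $\Delta>0$, then $\xi_E$ converges in law, for the vague topology, to the Poisson process of intensity one.
\item[(ii)] If $\Delta<0$, then for every $T\ge1$ we have $\bP(\xi_E([-T,T])\ge1)\to1$, and
$$\max\big\{|\rho(\lambda_{j+1}-\lambda_j)-1|\,;\ \rho|\lambda_j-E|\le T\big\}\to0\quad\mbox{in probability}.$$
\item[(iii)] If $\Delta=0$ and $h\ge1/2$, then $\xi_E$ converges in law to $\xi$. If $\Delta=0$ and $h<1/2$, the same holds after $\xi_E$ is translated by $-U$, where $U$ is an independent variable, uniform on $[0,1]$.
\end{description}
\end{thm}

For $(\alpha,h)=(1,1/2)$ and $c=2/\sqrt\beta$ we have $\sigma^2=4/(\beta s)$. Then $\xi$ is the process of Killip and Stoiciu \cite{KS}, which is Sine$_\beta$ at unit intensity (Nakano \cite{Na}). Elsewhere on the critical curve it behaves quite differently.

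\begin{thm}
Let $\Delta=0$ and $N_x=\xi((0,x])$.
\begin{description}
\item[(i)] If $h<1/2$, then $\sup_x\Var N_x<\infty$, and $\bP(N_x\ge2)\le\exp(-C^{-1}\log^2x)$ for some $C>0$ and all small $x$.
\item[(ii)] If $h>1/2$ and $q=1/(2h)$, then
\begin{align}
\Var N_x&\sim\frac{\Gamma(1+q)}{\cos(\pi q/2)}\Big(\frac A{4\pi}\Big)^qx^{1-q}&&(x\to\infty),\label{var}\\
\bP(N_x\ge2)&\sim x^2\Big(\frac A{4(2h-1)\log(1/x)}\Big)^{1/(2h-1)}&&(x\downarrow0).\label{rep}
\end{align}
\end{description}
\end{thm}

Transitions between Poisson and equally spaced (``clock'') statistics are known in other models. They were proved for CMV matrices by Killip and Stoiciu \cite{KS}, for decaying Markovian potentials by Kotani and Nakano \cite{KN1,KN2}, and for white noise in a box by Dumaz and Labb\'e \cite{DL1,DL2}. Equation (\ref{Psi}) is of the Brownian carousel type introduced in \cite{KS,VV}. Integrable profiles $\sigma^2$ occur in Kritchevski, Valk\'o and Vir\'ag \cite{KVV} and in Han \cite{Ha}, and Theorem 3 (i) is a simple analogue of their results, included for comparison. All these works rely on independence or on a Markov property of the disorder. Fractional noise has neither, and $X$ is not a semimartingale unless $h=1/2$. We know of no earlier form of Theorem 2 for $(\alpha,h)\ne(1,1/2)$, nor of (\ref{var}) and (\ref{rep}).

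The exponent $\Delta$ is suggested by the weak disorder formula for the Lyapunov exponent \cite{LGP}, according to which a wave of wave number $k$ is backscattered by the noise at frequency $2k$. (For media with long-range correlations, see Garnier and S{\o}lna \cite{GS}.) It predicts a localization length of order $E^{1/2+h}$, to be compared with the length $E^{1/\alpha}$ of the classically allowed region.

In \S2 we construct a random frame in which the Pr\"ufer phases solve an exact It\^o equation, for every $h$. In \S3 we show that the turning point and the forbidden region contribute nothing to phase differences. The It\^o equation is analyzed in \S4. Theorems 2 and 3 are proved in \S5 and \S6.

\section{Reduction to an It\^o equation.}

We reflect the half-line, so that $H$ acts on $(-\infty,0]$ with potential $p(t)=|t|^\alpha$. We may assume that $X$ has the representation of Mandelbrot and Van Ness \cite{MV},
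\begin{equation}\label{MV}
X(t)=\frac{C_h}{\Gamma(h+\frac12)}\int\big\{(t-r)_+^{h-1/2}-(-r)_+^{h-1/2}\big\}dW(r),
\end{equation}
with a two-sided Brownian motion $W$. Let $\cF_t$ be generated by the increments of $W$ before $t$. As in \cite{M}, the equation $Hu=\lambda u$ means that $u$ and $u^{[1]}=u'-Qu$ are absolutely continuous and
\begin{equation}\label{quasi}
(u^{[1]})'=(p-\lambda)u-Qu',\qquad Q=cX+\mbox{const}.
\end{equation}
The constant is irrelevant, and $u$ is of class $C^1$.

Throughout, $E$ is large and $C$ denotes constants independent of $E$. We call a deterministic quantity \emph{small} if it tends to $0$ and, in the case $\alpha\le2$, is $O(E^{-\eta})$ for some $\eta>0$.

Let $L=E^{1/\alpha}$. Fix a non-increasing $C^2$ function $p_0\ge0$ on $(-\infty,0]$ which equals $p$ on $(-\infty,-1]$, and put $k=\sqrt{E-p_0}$ on $[-L,0]$. We define $k_*$ and $n=k_*^3L/E$ by
$$k_*=E^{1/(5+h)}\quad\mbox{if }\alpha\le2,\qquad\qquad n=\sqrt{\log E}\quad\mbox{if }\alpha>2,$$
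and $t_*$ by $k(t_*)=k_*$. In both cases
\begin{equation}\label{scales}
E^{1/6}\le k_*\le E^{1/3},\qquad \rho k_*^2\asymp n\sqrt E/k_*\ge nE^{1/6},
\end{equation}
and $\omega:=1/n+E^{-1/2}$ is small. Theorem 2 is unaffected if $\rho$ is multiplied by $1+o(1)$. So we redefine $\rho$ in such a way that
$$s(t):=\frac1{2\pi\rho}\int_{t_*}^t\frac{dt'}{k(t')}$$
satisfies $s(0)=1$. With the principal branch of the power, set
$$g=cC_h(-2ik)^{1/2-h},\qquad \gamma=|g|^2/k^2=2^{1-2h}c^2C_h^2k^{-1-2h}.$$
The argument of $g$ is constant. If we define $\sigma_E$ by $\gamma\,dt=2\sigma_E(s)^2ds$, then $\sigma_E^2=\pi\rho k\gamma$, and therefore
\begin{equation}\label{sigmaE}
\sigma_E^2\ge E^\Delta/C\ \mbox{ on }[0,1],\qquad E^{-\Delta}\sigma_E^2\to\sigma^2\ \mbox{ uniformly on each }[s_0,1],\ s_0>0.
\end{equation}

The next proposition gives a complex solution of the Riccati equation, up to a white noise term and a negligible error. The idea of extracting a martingale by means of a corrector goes back to Gordin \cite{G}.

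\begin{prop}
There are a small $\ve$ and complex adapted processes $w$ (continuous) and $R$ (integrable) on $[t_*,0]$ such that
\begin{equation}\label{ric}
dw+w^2dt=(p-E)dt+c\,dX-g\,dW-R\,dt,
\end{equation}
and such that, with probability tending to one,
\begin{equation}\label{good}
|w-ik|\le\ve k\ \mbox{ on }[t_*,0],\qquad\int_{t_*}^0\big(|R|/k-\ve\gamma\big)_+dt\le\ve .
\end{equation}
\end{prop}

{\bf Proof.} We shall take $w=ik+w_1+Y+Y_2$.

\emph{Step 1.} Let $w_1=-k'/(2k)=p_0'/(4k^2)$ be the WKB correction. Then
\begin{equation}\label{wkb}
k'/k^2\le C\omega,\qquad\int_{t_*}^0\big(|p-p_0|+|w_1'|+w_1^2\big)\frac{dt}k\le C\omega .
\end{equation}
Indeed, $(|w_1'|+w_1^2)/k\le|p_0''|k^{-3}+|p_0'|^2k^{-5}$. For $|t|\ge L/2$ we have $|p_0'|\asymp E/L$ and $|p_0''|\le CE/L^2$. Taking $k$ as the variable of integration bounds the contribution of this region by $C/(Lk_*)+C/n\le C/n$. For $|t|\le L/2$ we have $k\asymp\sqrt E$, while $|p_0'|$ and $\int|p_0''|$ are $O(1+E/L)$ and $\int|p_0'|\le E$. This gives (\ref{wkb}).

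\emph{Step 2.} Regard $k>0$ for a moment as a constant. The function
$$z\mapsto cC_h\,\frac{z^{1/2-h}-(-2ik)^{1/2-h}}{z+2ik}$$
has a removable singularity at $-2ik$. Locally uniformly in $k$, this function and its $k$-derivatives are $O(1+|z|^{1/2-h})$ at $0$ and $O(|z|^{-1/2-h}+|z|^{-1})$ at $\infty$. So they belong to the Hardy space $H^2$ of the right half-plane. The function is therefore the Laplace transform of some $\phi_k\in L^2(0,\infty)$, the map $k\mapsto\phi_k$ is $C^1$, and $\phi_k(t)=k^{1/2-h}\phi_1(kt)$. Comparing Laplace transforms, we find
\begin{equation}\label{kernel}
\phi_k(t)+2ik\int_0^t\phi_k=\frac{cC_h}{\Gamma(h+\frac12)}t^{h-1/2}-g\qquad(t>0).
\end{equation}
Differentiating, and using $\phi_1\in L^2$, we see that $\phi_1(t)$ is a constant multiple of $\int_t^\infty e^{2i(r-t)}r^{h-3/2}dr$. Hence $\phi_1(t)=O(t^{h-3/2})$ as $t\to\infty$.

Put $Y(t,k)=\int_{-\infty}^t\phi_k(t-r)dW(r)$. By (\ref{MV}) and (\ref{kernel}), it satisfies $dY+2ikYdt=c\,dX-g\,dW$ for constant $k$. Now let $Y(t)=Y(t,k(t))$ and $\dot Y(t)=(\partial_kY)(t,k(t))$. Riemann sums, which converge in $L^2(\bP)$, give
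\begin{equation}\label{Y}
dY+2ikYdt=c\,dX-g\,dW+k'\dot Ydt.
\end{equation}
In particular $Y$ has a continuous version. By scaling, $\|Y\|_2=Ck^{-h}$, $\|\dot Y\|_2=Ck^{-1-h}$ and $\bE Y^2=\mbox{const}\cdot k^{-2h}$, where $\|\cdot\|_2$ is the norm of $L^2(\bP)$.

Let $\Phi(t)=\int_{t_*}^tk$ and $b=\min(1-h,1/4)$. For $t'<t$, only the restriction of $\phi_{k(t)}$ to $(t-t',\infty)$ contributes to the covariance of $Y(t)$ and $Y(t')$. Moreover $k(t)(t-t')\ge\Phi(t)-\Phi(t')$. By Wick's formula and the Schwarz inequality,
\begin{equation}\label{cov}
|{\rm Cov}(Y(t)^2,Y(t')^2)|=2|\bE Y(t)\overline{Y(t')}|^2\le\frac{C(k(t)k(t'))^{-2h}}{(1+|\Phi(t)-\Phi(t')|)^{2b}} .
\end{equation}

\emph{Step 3.} The term $Y^2$ in $w^2$ is of order $k\gamma$, which is too large for (\ref{good}) in general. For $\alpha\le2$ we remove it as follows. Let $m=\min(\omega^{-1/2},k_*^{1/4})$, and solve
\begin{equation}\label{Y2}
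Y_2'+(2i+1/m)kY_2=-Y^2,\qquad Y_2(t_*)=0.
\end{equation}
With $\Phi$ as the independent variable,
$$Y_2(\Phi)=-\int_0^\Phi e^{-(2i+1/m)v}(Y^2/k)(\Phi-v)\,dv .$$
By (\ref{wkb}), $|d\log\gamma/d\Phi|\le C\omega=o(1/m)$, so that $\gamma(\Phi-v)\le\gamma(\Phi)e^{v/(2m)}$. One integration by parts gives $|\bE Y_2|\le C\gamma$, and (\ref{cov}) gives $\Var Y_2\le C\gamma^2m^{2-2b}$. Thus $\|Y_2\|_2\le C\gamma m^{1-b}$. For $\alpha>2$ we simply put $Y_2=0$.

The processes $k^hY$ and $Y_2/(\gamma m^{1-b})$ are bounded in $L^2(\bP)$ and lie in the Wiener chaoses of order at most two. By (\ref{Y}) and (\ref{Y2}), their increments have norm at most $E^C|t-t'|^{h\wedge1/2}$ for $|t-t'|\le1$. We apply hypercontractivity, a union bound on a grid of mesh $E^{-C'}$ with $C'$ large, and Kolmogorov's continuity estimate. This shows that for every $\eta>0$, with probability tending to one,
\begin{equation}\label{sup}
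|Y|\le E^\eta k^{-h},\qquad|Y_2|\le E^\eta\gamma m^{1-b}\qquad\mbox{on }[t_*,0].
\end{equation}
Together with (\ref{wkb}), this proves the first part of (\ref{good}).

\emph{Step 4.} Substitution shows that (\ref{ric}) holds with $R=-R_1-R_2$, where
$$R_1=p_0-p+w_1'+w_1^2+k'\dot Y+2w_1(Y+Y_2),$$
and where $R_2=-kY_2/m+2YY_2+Y_2^2$ if $\alpha\le2$, $R_2=Y^2$ if $\alpha>2$. The quantity
$$\bE\int|R_1|\frac{dt}k\le C\omega+C\int k'k^{-2-h}dt$$
is small. If $\alpha\le2$, then on the event (\ref{sup}) we have
$$|R_2|/(k\gamma)\le CE^{2\eta}(m^{-b}+m^2/k_*),$$
which is small for sufficiently small $\eta$. If $\alpha>2$, then $\rho$ is bounded, and
\begin{equation}\label{alpha2}
\bE\int|R_2|\frac{dt}k\le C\int\gamma\,dt\le C\rho k_*^{-2h}\to0 .
\end{equation}
Markov's inequality completes the proof. \eop

By enlarging $\ve$, we may also assume that $\gamma/k\le\ve$ and $1/(\rho k^2)\le\ve$ on $[t_*,0]$.

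By \cite{M}, $H$ is of limit point type at $-\infty$ and has discrete spectrum, so its Weyl function is meromorphic. Thus for every real $x$ there is a real solution $u_x\not\equiv0$ of $Hu=(E+x/\rho)u$ which is square integrable. It is unique up to a factor, and we can choose its data at $t_*$ to be $\cF_{t_*}$-measurable. Put
$$\kappa=\im w,\qquad\zeta_x=u_x'-\bar wu_x,\qquad\vp_x=2\arg\zeta_x.$$
As long as $\kappa>0$, we choose $\vp_x(t)$ jointly continuous, with $\vp_0(t_*)\in[0,2\pi)$. It is strictly increasing in $x$, because the ordinary Pr\"ufer angle is so and $(u',u)\mapsto\zeta$ preserves orientation. We write $\vp_x^{\rm end}$ for its value at $t=0$. Since $\im\zeta_x=\kappa u_x$, on the event (\ref{good}) we have
\begin{equation}\label{count}
\xi_E((x,x'])=\#\big(2\pi\mathbf Z\cap(\vp_x^{\rm end},\vp_{x'}^{\rm end}]\big).
\end{equation}

Take $Q=c(X-X(t_*))$. Then $\zeta_x=u_x^{[1]}-(\bar w-Q)u_x$, and $w-Q$ is a semimartingale by (\ref{ric}). Equations (\ref{quasi}) and (\ref{ric}) yield
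$$d\zeta_x=-\bar w\zeta_xdt+u_x\{\bar g\,dW+(\bar R-x/\rho)dt\}.$$
As $u_x/\zeta_x=(1-e^{-i\vp_x})/(2i\kappa)$, It\^o's formula for $\log\zeta_x$ gives
\begin{equation}\label{sde}
d\vp_x=2\kappa\,dt+\frac1\kappa\re\Big[(e^{i\vp_x}-1)\{g\,dW+(R-x/\rho)dt\}\Big]-\frac1{4\kappa^2}\im\big[(e^{i\vp_x}-1)^2g^2\big]dt .
\end{equation}

\section{The turning point and the forbidden region.}

Near the turning point the noise need not be a weak perturbation. We use instead a Wegner type estimate, obtained by averaging over one Gaussian direction at a time, as is customary for Gaussian potentials (see \cite{FHLM}).

\begin{prop}
For fixed $x<x'$, we have $\vp_{x'}(t_*)-\vp_x(t_*)\to0$ in probability.
\end{prop}

{\bf Proof.} Let $\lambda$ range over $[E+x/\rho,E+x'/\rho]$, and write $u'+ik_*u=re^{i\vartheta}$ for the corresponding square integrable solution. By (\ref{good}), $\vp(t_*)$ is a uniformly Lipschitz function of $\vartheta(t_*)$. So it suffices to show that the integral over this range of
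$$\partial_\lambda\vartheta(t_*)=k_*r(t_*)^{-2}\int_{-\infty}^{t_*}u^2dt$$
tends to $0$ in probability. Define $t_-<t_*$ by $p(t_-)=E+k_*^2$. Then $t_*-t_-\asymp n/k_*$, and $|\lambda-E|=o(k_*^2)$ by (\ref{scales}).

Let $\mathcal E$ be the quadratic form of $H$. Lemma 1 of \cite{M} states that the moving average $\tilde X$ of $X$ over unit intervals satisfies $|\tilde X'|+|X-\tilde X|=O(\sqrt{\log|t|})$ almost surely. Hence, for real $f\in H^1$ with compact support in $(-\infty,0)$,
$$\mathcal E(f)=\int\big\{f'^2+(p+c\tilde X')f^2-2c(X-\tilde X)ff'\big\}\ge\int\big\{p-C_X\log(2+|t|)\big\}f^2,$$
where $C_X$ is a finite random constant. If $f$ is supported to the left of $t_-+1/k_*$ and $E$ is large, this implies $\mathcal E(f)-\lambda\int f^2\ge\frac14k_*^2\int f^2$.

On the other hand, $\mathcal E(\chi u)-\lambda\int\chi^2u^2=\int\chi'^2u^2$ for every Lipschitz function $\chi$ of compact support. Let $\chi$ be piecewise linear, equal to $1$ on $[-T,t_-]$ and to $0$ outside $[-T-1,t_-+1/k_*]$. Letting $T\to\infty$, we get $\int_{-\infty}^{t_-}u^2\le4\int_{t_-}^{t_*}u^2$. It therefore remains to treat
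$$S(\lambda)=k_*r(t_*)^{-2}\int_{t_-}^{t_*}u^2dt .$$

If $\alpha>2$, then $t_*-t_-\to0$, so that $|Q|\le1$ on $[t_-,t_*]$ with probability tending to one. The vector $(k_*u,u^{[1]})$ then solves a linear system whose matrix has norm at most $Ck_*$. By Gronwall's inequality $S\le e^{Cn}k_*^{-2}$, and $\int S\,d\lambda\le e^{Cn}E^{-1/6}\to0$.

Let $\alpha\le2$, and fix $\lambda$. Cover $[t_-,t_*]$ by $O(n)$ subintervals $J$ of length $1/k_*$. Let $J'$ be the concentric interval of triple length, and let $\chi_J\ge1_J$ be a rescaled copy of a fixed smooth bump, supported in $J'$. The spectral density of $X'$ is $C_h^2|y|^{1-2h}$. So the primitive of $\chi_J$ has Cameron--Martin norm
$$\Big(\frac1{2\pi C_h^2}\int|\hat\chi_J(y)|^2|y|^{2h-1}dy\Big)^{1/2}=C_1k_*^{h-1}.$$
Consequently $X'=X_J'+C_1^{-1}k_*^{1-h}G\chi_J$, where $G$ is standard normal and independent of $X_J$.

Regard $\vartheta(t_*)$ as a function $\theta(G)$, the branch being fixed to the left of $J'$. The Wronskian identity gives
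$$-\theta'(G)=cC_1^{-1}k_*^{1-h}\,k_*r(t_*)^{-2}\int_{-\infty}^{t_*}\chi_Ju^2dt\ge0 .$$
Let $\tilde G$ be an independent copy of $G$. Gaussian integration by parts, justified for monotone functions by Tonelli's theorem, shows that
$$\bE[-\theta'(G)]=\tfrac12\bE\big[(G-\tilde G)(\theta(\tilde G)-\theta(G))\big]\le\|\theta(\tilde G)-\theta(G)\|_2 .$$
Let $\mathcal N$ and $\tilde{\mathcal N}$ be the numbers of zeros in $J'$ of the two solutions. Their angles agree before $J'$, and differ by at most $\pi(\mathcal N+\tilde{\mathcal N}+1)$ on $J'$. After $J'$ they follow the same order preserving, $\pi$-periodic flow, so this bound persists.

Between two consecutive zeros in $J'$ at distance $d$, the equation and Poincar\'e's inequality give
$$\int u'^2\le C\big(k_*^2d^2+d\,{\rm osc}_{J'}X\big)\int u'^2 .$$
Thus $\mathcal N\le C(1+{\rm osc}_{J'}X)$, which is bounded in $L^2(\bP)$. Summing over $J$, we obtain $\bE S(\lambda)\le Cnk_*^{h-1}$. By (\ref{scales}),
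$$\bE\int S\,d\lambda\le Cnk_*^{h-1}/\rho\le Ck_*^{2+h}E^{-1/2}\to0,$$
because $(2+h)/(5+h)<1/2$. \eop

\section{Estimates for the phases.}

We shall consider finitely many values of $x$ at a time, and we make two modifications which matter only on an event of vanishing probability. From the first time at which one of the bounds in (\ref{good}) is exceeded, we continue to solve (\ref{sde}) with $\kappa=k$ and $R=0$. If this time is $t_*$, or if the initial phases are further apart than a suitable deterministic $o(1)$ provided by Proposition 2, we set all initial phases to $0$.

Thus we may assume that, surely, $|\kappa-k|\le\ve k$, the measure $d\Lambda=(|R|/k-\ve\gamma)_+dt$ has mass at most $\ve$, and the initial phases differ by $o(1)$.

For $x<x'$ write
$$\vp=\vp_x,\qquad\psi=\vp_{x'}-\vp_x,\qquad D=|\sin(\psi/2)|,\qquad\cD=\bE\int_{t_*}^0D\gamma\,dt .$$
The coefficients of (\ref{sde}) are $2\pi$-periodic, and the drift increases with $x$. By comparison, $\psi\ge0$, and $\lfloor\psi/2\pi\rfloor$ is non-decreasing in $t$.

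\begin{lemma}
\begin{description}
\item[(i)] For each integer $j\ne0$, we have $\bE\sup_t|\int_{t_*}^te^{ij\vp}ds|\to0$. If $t_1$ is deterministic and $\int_{t_1}^0\gamma\,dt\le C$, then also $\bE\sup_{t\ge t_1}|\int_{t_1}^te^{ij\vp}\gamma\,dt'|\to0$.
\item[(ii)] $\cD\le C\log E$.
\item[(iii)] We have $\psi(t)=2\pi(x'-x)s(t)+M(t)+e(t)$ with $\bE\sup|e|\to0$, where
$$M(t)=\int_{t_*}^t\kappa^{-1}\re\big[(e^{i\vp_{x'}}-e^{i\vp_x})g\big]dW .$$
\end{description}
\end{lemma}

{\bf Proof.} By (\ref{sde}), $d(e^{ij\vp})=2ijke^{ij\vp}dt+dK$. The drift of $K$ is bounded by $C(\ve k\,dt+d\Lambda)$, and its bracket by $C\gamma\,dt$. For a continuous semimartingale $F$ we have
\begin{equation}\label{parts}
2ij\int Fe^{ij\vp}k\,dt=[Fe^{ij\vp}]-\int e^{ij\vp}dF-\int F\,dK-\langle F,K\rangle .
\end{equation}
To prove (i), take $F=1/(\rho k^2)$ or $F=\gamma/k$. These functions are monotone and at most $\ve$, and $\int Fk\,dt\le C$ on the respective intervals. So the right hand side of (\ref{parts}) is $O(\ve)$ plus a martingale whose bracket is $O(\ve^2)$.

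Next, (\ref{sde}) gives
\begin{align}
d\psi=dM&+\frac1\kappa\re\big[e^{i\vp}(e^{i\psi}-1)R\big]dt+\frac{x'(1-\cos\vp_{x'})-x(1-\cos\vp)}{\rho\kappa}dt\nonumber\\
&+\frac1{4\kappa^2}\im\big[g^2\{2e^{i\vp}(e^{i\psi}-1)-e^{2i\vp}(e^{2i\psi}-1)\}\big]dt,\label{dpsi}\\
d\langle\psi\rangle=\kappa^{-2}&\big\{2|g|^2D^2+\tfrac12\re[g^2e^{2i\vp}(e^{i\psi}-1)^2]\big\}dt .\label{bracket}
\end{align}
The term containing $R$ is bounded by $C(\ve D\gamma\,dt+d\Lambda)$. The whole drift is bounded by $C(ds+D\gamma\,dt+d\Lambda)$, and the bracket by $CD^2\gamma\,dt$.

Let $G$ be a smooth function of $\psi$ such that $|G|\le D$, $|G'|\le1$ and $D|G''|\le1$. Take $F=(\gamma/k)G(\psi)$ in (\ref{parts}). Each term of finite variation on the right is at most $C\ve(1+\int D\gamma\,dt)$. Each martingale has bracket at most $C\ve^2\int D^2\gamma\,dt$. Hence, for $j=1,2$,
\begin{equation}\label{avg}
\bE\sup_t\Big|\int_{t_*}^tG(\psi)e^{ij\vp}\gamma\,dt'\Big|\le C\ve(1+\cD).
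\end{equation}
It is essential that $\cD$ appears here rather than $\int\gamma\,dt$, which may be a large power of $E$.

If $\alpha>2$, then $\cD\to0$ by (\ref{alpha2}). Let $\alpha\le2$. For a smooth $2\pi$-periodic $f$ put $\|f\|=\sup\sum_{j=1}^4D^{j-1}|f^{(j)}|$. We apply It\^o's formula to $f(\psi)$ and replace $\kappa$ by $k$ in the drift terms, at a cost of $C\ve\|f\|(1+\cD)$. After division by $C\|f\|$, the functions $(e^{ij\psi}-1)f'$ and $(e^{i\psi}-1)^2f''$ satisfy the conditions on $G$. So (\ref{dpsi}), (\ref{bracket}) and (\ref{avg}) give
\begin{equation}\label{lyap}
\bE\int D^2f''(\psi)\gamma\,dt\le C\|f\|(1+\ve\cD).
\end{equation}
Let $\mu=(2+\int\gamma\,dt)^{-1}\ge E^{-C}$ and $D_\mu=(D^2+\mu^2)^{1/2}$. Choose a periodic $f$ with
$$f''=D_\mu^{-1}-c_\mu\mu D_\mu^{-2},$$
where $c_\mu\asymp\log(1/\mu)$ is determined by $\int_0^{2\pi}f''=0$. Then $\|f\|\le C\log E$ and $D^2f''\ge D-(1+c_\mu)\mu$. Now (\ref{lyap}) reads $\cD\le C(1+\ve\cD)\log E$. Since $\cD$ is finite and $\ve\log E\to0$, assertion (ii) follows.

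In all cases we have obtained $\ve\cD\to0$. Assertion (iii) is now a consequence of (\ref{dpsi}), (\ref{avg}) and (i), because $dt/(\rho k)=2\pi\,ds$. \eop

The low frequencies of the noise have disappeared from the phase differences. They reappear in the phase itself.

\begin{lemma}
Let $\Delta\ge0$, and let $t_1$ be deterministic, with $k(t_1)\ge\sqrt E/C$ and $|t_1|\le CE^{1/2+h}$. There is a deterministic $d_E$, independent of $x$, such that, up to an error tending to $0$ in probability,
\begin{equation}\label{abs}
\vp_x^{\rm end}=\vp_x(t_1)+d_E+2\pi x(1-s(t_1))-c\int_{t_1}^0\frac{dX}k+\int_{t_1}^0\frac{\re[e^{i\vp_x}g]}k\,dW .
\end{equation}
If $h<1/2$, the integral against $dX$ may be omitted.
\end{lemma}

{\bf Proof.} Here $\alpha<2$ and $\int_{t_1}^0\gamma\,dt\le C$. In (\ref{sde}) we may therefore drop $R$, and replace $\kappa$ by $k$ except in the first term. By Lemma 1 (i) we may also drop the oscillating drift terms. It remains to evaluate
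$$2\int\kappa\,dt=2\int k\,dt+2\im\int(Y+Y_2)dt .$$
Divide (\ref{Y}) by $ik$, and integrate $dY/k$ by parts. This gives
$$2\im\int Ydt=-\int\frac{c\,dX-(\re g)\,dW}k+o(1),$$
and the term in $\re g$ cancels the corresponding term of (\ref{sde}). In the same way, (\ref{Y2}) gives $(2i+1/m)\int Y_2dt=-\int k^{-1}Y^2dt+o(1)$. By (\ref{cov}), the last integral has variance at most $CE^{-1-2h-b}|t_1|^{2-2b}\to0$. So it is deterministic up to $o(1)$, and (\ref{abs}) follows.

Finally, integration by parts shows that $\|\int_{t_1}^0k^{-1}dX\|_2\le C|t_1|^hE^{-1/2}$. This tends to $0$ if $h<1/2$, since then $h(1+2h)<1$. \eop

\begin{lemma}
If $\Delta>0$, then $\vp_x^{\rm end}$ is asymptotically uniform modulo $2\pi$. If $\Delta\ge0$ and $h>1/2$, then $\bE[e^{ij\vp_x^{\rm end}}\mid\cF_{-E}]\to0$ in $L^1$ for every integer $j\neq0$.
\end{lemma}

{\bf Proof.} Let $h>1/2$, and take $t_1=-E$, which is $o(L)$. Then $\int_{t_1}^0\gamma\,dt\to0$, so the last integral in (\ref{abs}) is negligible. By (\ref{MV}), the conditional law of $\int_{t_1}^0k^{-1}dX$ given $\cF_{t_1}$ is Gaussian, with variance
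$$\mbox{const}\cdot\int_{t_1}^0\Big(\int_r^0(t-r)^{h-3/2}\frac{dt}{k(t)}\Big)^2dr\ge E^{2h-1}/C\to\infty .$$
This proves both assertions for $h>1/2$.

Let $h\le1/2$ and $\Delta>0$. Take $t_1=-TE^{1/2+h}=o(L)$ with $T$ fixed, and recall that $X=W$ if $h=1/2$. By Lemma 2, $\vp_x^{\rm end}-\vp_x(t_1)$ is, up to $o(1)$, a constant plus the terminal value of a martingale. The bracket of this martingale is bounded. By Lemma 1 (i), it converges in probability to $c'T$ with a constant $c'>0$. The associated exponential martingale gives $\limsup|\bE e^{ij\vp_x^{\rm end}}|\le e^{-j^2c'T/2}$. Now let $T\to\infty$. \eop

\section{Convergence of the point processes.}

We now prove Theorem 2. Unless $t$ is mentioned, processes and the filtration are parametrized by $s\in[0,1]$. Let $\nu=\psi/2\pi$ and $a=x'-x$. By Lemma 1 (iii), uniformly in stopping times $\tau\le\tau'\le1$,
\begin{equation}\label{opt}
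\bE\big[\nu(\tau')-\nu(\tau)-a(\tau'-\tau)\mid\cF_\tau\big]\to0\quad\mbox{in }L^1 .
\end{equation}

\subsection{The Poisson case.}

Let $\Delta>0$. As in \cite{KS,AD,KN2}, we show that $\nu$ becomes a counting process. We first claim that the fractional part of $\nu$ satisfies
\begin{equation}\label{frac}
\bE\{\nu(s)\}\to0\qquad\mbox{for every }s\in[0,1].
\end{equation}
By Lemma 1 (ii) and (\ref{sigmaE}), $\bE\int_0^1D\,ds\le CE^{-\Delta}\log E$. So for each $\delta>0$, the mean time during which $\{\nu\}\in[\delta,1-\delta]$ tends to $0$.

For an integer $j\ge1$, the process $\nu$ can lie in $(j-\delta,j)$ only between its first visits to $j-\delta$ and to $j$. By (\ref{opt}), the mean time spent there is at most $\delta/a+o(1)$. The mean time spent above an integer $j_0$ is at most $a/j_0+o(1)$. Hence
$$\limsup\bE\int_0^1\{\nu\}ds\le\delta+j_0\delta/a+a/j_0 ,$$
and the left hand side must vanish. Since $\lfloor\nu\rfloor$ is non-decreasing, we have $\bE\{\nu(s)\}\le\bE\{\nu(s')\}+a(s-s')+o(1)$ for $s'<s$. Averaging over $s'$ close to $s$ proves (\ref{frac}) for $s>0$. The case $s=0$ is clear.

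Divide $[0,1]$ into $J$ equal intervals, and let $[s',s]$ be one of them. Put $\ell=\lfloor\nu(s)\rfloor-\lfloor\nu(s')\rfloor\ge0$. By (\ref{opt}) and (\ref{frac}),
\begin{equation}\label{one}
\bE[\ell\mid\cF_{s'}]\to a/J\quad\mbox{in }L^1 .
\end{equation}
Let $\tau$ be the first time after $s'$ at which $\nu=\lfloor\nu(s')\rfloor+1$, truncated at $s$. Then $(\ell-1)_+\le\nu(s)-\nu(\tau)$. By (\ref{opt}),
\begin{equation}\label{two}
\bE(\ell-1)_+\le a\bE[s-\tau]+o(1)\le\frac aJ\bP(\ell\ge1)+o(1)\le\frac{a^2}{J^2}+o(1).
\end{equation}

Now take $x=x_0<x_1<\cdots<x_d=x'$, and let $\nu_i,a_i,\ell_i$ refer to the pair $(x_{i-1},x_i)$. By (\ref{frac}), $\ell-\sum\ell_i\to0$ in $L^1$. For $z_i\in[0,1]$ we have the elementary inequality
$$\Big|\prod z_i^{\ell_i}-1-\sum(z_i-1)\ell_i\Big|\le\Big(\sum\ell_i-1\Big)_+ .$$
We condition successively on the $J$ intervals, using (\ref{one}) for each $\ell_i$ and (\ref{two}) for $\ell$. For $J\ge a$ we obtain
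$$\limsup_{E\to\infty}\Big|\bE\prod z_i^{\lfloor\nu_i(1)\rfloor}-\Big(1+\frac1J\sum(z_i-1)a_i\Big)^J\Big|\le\frac{a^2}J .$$
So the variables $\lfloor\nu_i(1)\rfloor$ converge to independent Poisson variables of means $a_i$. By (\ref{count}), (\ref{frac}) and Lemma 3, they equal the counts $\xi_E((x_{i-1},x_i])$ with probability tending to one. This proves (i).

\subsection{The clock case.}

Let $\Delta<0$. For $s_0>0$, the variable $\nu(s_0)$ is non-negative and has mean $as_0+o(1)$. By (\ref{sigmaE}), the bracket of $M$ over $[s_0,1]$ tends to $0$. Lemma 1 (iii) therefore gives $\limsup\bE|\nu(1)-a|\le2as_0$, so that $\nu(1)\to a$ in probability. By monotonicity in $x$, the convergence $\vp_x^{\rm end}-\vp_0^{\rm end}\to2\pi x$ holds in probability, uniformly on bounded sets. Together with (\ref{count}), this proves (ii).

\subsection{The critical case.}

Let $\Delta=0$. Fix $y\in[0,1]$, real numbers $x_1,\ldots,x_d$ and a bounded Lipschitz function $F$. Put $\psi_i=\vp_{y+x_i}-\vp_y$ and
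$$T_j(y)=\bE\big[e^{ij\vp_y^{\rm end}}F(\psi_1(1),\ldots,\psi_d(1))\big].$$
By (\ref{count}), it suffices to prove the following two statements.
\begin{description}
\item[(a)] $T_0(y)\to\bE F(\Psi_{x_1}(1),\ldots,\Psi_{x_d}(1))$.
\item[(b)] For $j\ne0$, we have $T_j(0)\to0$ if $h\ge1/2$, and $\int_0^1T_j(y)dy\to0$ if $h<1/2$.
\end{description}
Indeed, these identify the joint limit of the phase differences and of the reference phase modulo $2\pi$. Since $\Theta$ is uniform, the counts are almost surely continuous at this limit.

Fix $s_0>0$, and let $s(t_1)=s_0$. On $[t_1,0]$ define martingales starting from $0$ by
$$dB_E=\sqrt{s'(t)}\,dW,\qquad dZ_E=\sqrt2\,e^{i\vp_y}\frac g{|g|}\,dB_E .$$
By Lemma 1 (i), the bracket matrix of $(\re Z_E,\im Z_E,B_E)$ converges to $s-s_0$ times the identity. By Lemma 1 (iii), in which $\kappa$ may be replaced by $k$ on $[s_0,1]$,
$$\psi_i(s)=\psi_i(s_0)+2\pi x_i(s-s_0)+\int_{s_0}^s\sigma_E\re\big[(e^{i\psi_i}-1)dZ_E\big]+o(1).$$
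The brackets have bounded densities, so all these processes are tight.

We use L\'evy's characterization, (\ref{sigmaE}), and the convergence theorem for stochastic integrals \cite{KP}. In any subsequential limit, $(Z,B)$ is a three-dimensional Brownian motion, independent of the limits of variables measurable at time $s_0$, and the $\psi_i$ solve (\ref{Psi}) on $[s_0,1]$. The difference of two solutions of (\ref{Psi}) is a martingale of constant sign. Hence, in the limit,
\begin{equation}\label{entr}
\bE|\psi_i(1)-\Psi_{x_i}^{s_0}(1)|=\bE|\psi_i(s_0)|\le2\pi|x_i|s_0 .
\end{equation}
Letting $s_0\downarrow0$ proves (a).

If $h>1/2$, then $\int_{-E}^0\gamma\,dt\to0$ and $s(-E)\to1$. So the $\psi_i$ change by $o(1)$ for $t\in[-E,0]$, and (b) follows from Lemma 3.

Let $h\le1/2$. We have $\bE|\vp_y(t_1)-\vp_0(t_1)|\le2\pi s_0+o(1)$. Combining this with Lemma 2, (\ref{entr}) and the independence just noted, we get
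$$\limsup_{E\to\infty}\Big|T_j(y)-e^{2\pi ijy}\,\bE\big[e^{ij(\vp_0(t_1)+d_E)}\big]P_j\Big|\le Cs_0,$$
where $C$ does not depend on $s_0$ or $y$, and
$$P_j=\bE\Big[\exp\Big(ij\int_{s_0}^1\sigma\,\big(\re dZ-\sqrt2\,1_{\{h=1/2\}}dB\big)\Big)F\big(\Psi^{s_0}_{x_1}(1),\ldots,\Psi^{s_0}_{x_d}(1)\big)\Big].$$
If $h<1/2$, the main term has integral zero over $y\in[0,1]$. If $h=1/2$, integrating out $B$ gives $|P_j|\le\|F\|_\infty\exp(-j^2\int_{s_0}^1\sigma^2)$, which tends to $0$ with $s_0$. In both cases (b) follows on letting $s_0\downarrow0$. The proof of Theorem 2 is finished. \eop

\section{The critical point process.}

We prove Theorem 3. In this section $x>0$ and $\nu=\Psi_x/2\pi$. With a real Brownian motion $B$,
$$d\nu=x\,ds+\pi^{-1}\sigma\sin(\pi\nu)\,dB,\qquad\nu(0+)=0 .$$
The process $\nu(s)-xs$ is a martingale on $[0,1]$, and $\nu$ never falls below an integer which it has reached. Optional stopping gives
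\begin{equation}\label{plus}
\bE(\nu(s)-j)_+=x\int_0^s\bP(\nu(r)\ge j)\,dr\qquad(j=1,2,\ldots).
\end{equation}
We sum over $j$, and use $\sum_j(\nu-j)_+\ge\nu(\nu-1)/2$, to obtain
\begin{equation}\label{subP}
\Var\nu(s)\le xs .
\end{equation}

Given $\nu(1)$, the variable $N_x$ takes the values $\lfloor\nu(1)\rfloor$ and $\lfloor\nu(1)\rfloor+1$, with mean $\nu(1)$. Therefore
\begin{equation}\label{varN}
\Var N_x=\pi^{-2}\int_0^1\sigma^2\,\bE\sin^2(\pi\nu)\,ds+O(1),
\end{equation}
and $\bP(N_x\ge2)=\bE(\nu(1)-1)_+-\bE(\nu(1)-2)_+$. By (\ref{plus}) and Markov's inequality, these two expectations are at most $x^2$ and $x^3$ respectively. If $\tau$ denotes the time at which $\nu$ hits $1$, we thus have
\begin{equation}\label{pair}
0\le x\int_0^1\bP(\tau\le s)\,ds-\bP(N_x\ge2)\le x^3 .
\end{equation}
Before $\tau$, the process $V=\log\tan(\pi\nu/2)$, which is the variable used in \cite{VV}, satisfies
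\begin{equation}\label{V}
dV=\pi x\cosh V\,ds-\tfrac12\sigma^2\cos(\pi\nu)\,ds+\sigma\,dB .
\end{equation}
We write $l=\log(1/x)$.

If $h<1/2$, then $\int_0^1\sigma^2<\infty$, and (\ref{varN}) is bounded. On $\{\tau\le1\}$, the process $V$ crosses $[-l,l]$, where $x\cosh V\le1$. So the Gaussian martingale $\int\sigma\,dB$ must oscillate by at least $2l-C$. This proves (i). From now on, let $h>1/2$.

\subsection{The number variance.}

Substitute $s=x^{-q}v$ in (\ref{varN}). By (\ref{subP}), the range $v\le\delta$ contributes at most $\delta x^{1-q}$. By (\ref{A}), the range $v\ge1/\delta$ contributes at most $C\delta^{2h-1}x^{1-q}$. In the remaining range, the generator of $\Psi_x$ in the time $v$ is
$$x^{1-q}\big(Av^{-2h}\mathcal L_\mu+o(1)\partial_\psi^2\big),\qquad\mathcal L_\mu=\mu\partial_\psi+2\sin^2(\psi/2)\partial_\psi^2,\qquad\mu=2\pi v^{2h}/A .$$
Consider a weak limit, as $x\to\infty$, of the measures $dv\,\bP(\Psi_x(x^{-q}v)\in d\psi)$ on $[\delta,1/\delta]\times\mathbf R/2\pi\mathbf Z$. Apply It\^o's formula to products $\chi(v)f(\psi)$, and divide by $x^{1-q}$. This shows that almost every section $\pi_v$ of the limit is a probability measure with $\int\mathcal L_\mu f\,d\pi_v=0$ for all smooth $f$.

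This property determines $\pi_v$. The test functions $\eta f(\psi/\eta)$, where $f$ has compact support, $f'(0)=1$ and $\eta\downarrow0$, exclude an atom at $0$. In the variable $z=-\cot(\psi/2)$,
$$2\mathcal L_\mu=\partial_z(1+z^2)\partial_z+\mu(1+z^2)\partial_z .$$
So $\pi_v$ has a density $P$ for which $(1+z^2)(\mu P-P')$ is constant. The only probability density of this kind is
$$P(z)=\frac1\pi\int_0^\infty\frac{\mu e^{-\mu r}}{1+(z+r)^2}\,dr .$$
Since $\sin^2(\psi/2)=1/(1+z^2)$, its mean under $\pi_v$ is $\int_0^\infty2\mu e^{-\mu r}(4+r^2)^{-1}dr$. Letting $\delta\downarrow0$, we conclude that
$$x^{q-1}\Var N_x\to\frac2\pi\int_0^\infty\frac2{4+r^2}\int_0^\infty e^{-2\pi rv^{2h}/A}dv\,dr=\frac2\pi\Gamma(1+q)\Big(\frac A{2\pi}\Big)^q\int_0^\infty\frac{2r^{-q}}{4+r^2}dr .$$
The last integral equals $2^{-q}\pi/(2\cos(\pi q/2))$, and (\ref{var}) follows.

\subsection{The level repulsion.}

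Define $s_x$ by $\int_{s_x}^1\sigma^2=4l$. By (\ref{A}),
$$s_x\sim\Big(\frac A{4(2h-1)l}\Big)^{1/(2h-1)}\qquad(x\downarrow0).$$
In view of (\ref{pair}) and dominated convergence, it suffices to prove that $\bP(\tau\le s)\sim xs_x$ for each fixed $s\in(0,1]$.

Let $\mathcal M_{r,s}$ be the stochastic exponential of $\int_r^s\sigma\frac{\sin\pi\nu}{\pi\nu}dB$, and let $d\bP_r=\mathcal M_{r,1}d\bP$. Variation of constants gives
$$\nu(s)=\nu(r_0)\mathcal M_{r_0,s}+x\int_{r_0}^s\mathcal M_{r,s}\,dr .$$
We evaluate this at $\tau$, take the expectation on $\{r_0<\tau\le s\}$, and let $r_0\downarrow0$. The first term contributes at most $xr_0$, so that
\begin{equation}\label{spine}
\bP(\tau\le s)=x\int_0^s\bP_r(r<\tau\le s)\,dr .
\end{equation}
Under $\bP_r$, the law of $\nu$ up to time $r$ is unchanged. Afterwards we use the clock $T=\int_r^\cdot\sigma^2$. By Girsanov's theorem and (\ref{V}), $V$ has unit diffusion coefficient in this clock, and drift
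$$\pi x\sigma^{-2}\cosh V+b(V),\qquad b=\frac{\sin\pi\nu}{\pi\nu}-\frac12\cos\pi\nu .$$
Here $b(\pm\infty)=1/2$. Also $b\ge1/2$, because $\tan(\pi\nu/2)\ge\pi\nu/2$. Fix $\eta\in(0,1/2)$.

Suppose first that $r\ge(1+\eta)s_x$. The available clock time is then at most $(4-16\delta)l$, for some $\delta=\delta(\eta)>0$. Outside an event of probability $x^\delta$ we have $\nu(r)\le x^{1-\delta}$. In that case, $\tau\le1$ requires $V$ to cross $[-(1-2\delta)l,(1-2\delta)l]$. Define $f$ by $f(0)=0$ and
$$f'(y)=\int_{-\infty}^y\exp\Big(-2\int_z^yb\Big)dz .$$
Then $\frac12f''+bf'=\frac12$, $0<f'\le1$ and $f'(\pm\infty)=1$. During the crossing, $f(V)$ increases by $(2-4\delta+o(1))l$, whereas its drift supplies at most $\pi+(2-8\delta)l$. Its martingale part, whose bracket is at most $4l$, must then oscillate by $3\delta l$. Hence $\bP_r(r<\tau\le1)$ is bounded by a positive power of $x$, uniformly in such $r$. This is $o(s_x)$.

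Suppose next that $\eta s_x\le r\le(1-\eta)s_x$. The clock time available up to $s$ is at least $(4+\delta)l$ for some $\delta>0$. Moreover $\sigma^2\le l^C$ on $[r,1]$. So the drift of $V$ is at least $\frac12+e^{-l'}\cosh V$, with $l'=l+C\log l$. We follow $V$ through three stages.
\begin{itemize}
\item The process $e^{V+l'}$ has drift at least $1/2$. So $V$ reaches $[-l',\infty)$ in mean clock time at most $2$.
\item By comparison with a Brownian motion of drift $1/2$, it then reaches $l'$ within time $(4+o(1))l$, with probability tending to one.
\item The process $e^{l'-V}$ has drift at most $-1/2$. So $V$ then reaches $+\infty$ in mean clock time at most $2$.
\end{itemize}
Since also $\bP_r(\tau\le r)\le x$, we get $\bP_r(r<\tau\le s)\to1$, uniformly in such $r$.

Inserting both estimates in (\ref{spine}) and letting $\eta\downarrow0$, we obtain $\bP(\tau\le s)\sim xs_x$. This proves (\ref{rep}), and completes the proof of Theorem 3. \eop

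\section{Remarks and applications.}

\subsection{White noise in a power potential.}

For $h=1/2$ we have $\Delta=1/\alpha-1$. Thus for every $c>0$, the high eigenvalues of $-d^2/dt^2+t^\alpha+cB'(t)$ have Poisson statistics if $\alpha<1$, and clock statistics if $\alpha>1$. Together with Theorem 1, this shows that the Sine$_\beta$ limit of the stochastic Airy operator is destroyed by an arbitrarily small change of either exponent. By Theorem 3, it also fails to survive a change of both exponents along the critical curve, since Sine$_\beta$ has logarithmic number variance.

\subsection{Other boundary conditions.}

By Remark 2 of \cite{M}, the spectrum remains discrete under the boundary condition $u'(0)=\theta u(0)$ with a fixed real $\theta$. Theorem 2 holds for this condition without change. Indeed, by (\ref{good}), the condition reads $\vp_x^{\rm end}\in\pi+o(1)+2\pi\mathbf Z$, where the term $o(1)$ does not depend on $x$. The arguments of \S5 are insensitive to such a translation of the lattice in (\ref{count}).

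\end{document}
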